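# Asynchronous Decentralized Online Learning on Arbitrary Schedules with Short Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

The known regret bound for asynchronous decentralized online gradient-push has order $m^{5B/2}\sqrt{BT}$, where $m$ is the number of learners and $B$ is roughly the network diameter times the longest delay. It becomes void once a message is lost or a learner stalls. Flooding all gradients does much better: on every schedule, its regret grows as the square root of $T$ plus the total staleness. However, one message may then carry $m$ vectors. We propose Asynchronous Decentralized Online Pivot Sampling (AD-OPS), which attains the flooding guarantee up to an absolute constant with messages of $O(n+\log^2T)$ words in dimension $n$. The bound holds in expectation for every fixed schedule and loss sequence. It allows unbounded delays, lost messages and crashes, and the learners need neither identifiers nor knowledge of the network. For bounded delays it gives the optimal rate $O(\sqrt{BT})$. We also prove that no deterministic algorithm with short messages has such a guarantee on every schedule.

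## 1 Introduction

Asynchronous decentralized online learning is meant to keep slow learners from holding back fast ones. Jiang, Zhang, Gu and Zhu [1] formalized it as Asynchronous Decentralized Online Convex Optimization (AD-OCO) and analyzed a push-sum algorithm, AD-OGP. They assume that every message is used within $D$ events and that every learner updates at least once in $\Gamma$ events. For gradient norms at most $G$ and a decision set of diameter $F$, their main theorem yields, at the best learning rate,

$$\mathbf{Regret}_j\le 2FG\sqrt{T+D^{proc}+(8m^{5B}+m^B)BT},\qquad B=(\mathcal D+1)(D+\Gamma).\tag{1}$$

Here $\mathcal D$ is the network diameter and $D^{proc}$ is the total processing delay. The bound is exponential in $B$, and $B$ is set by the slowest learner and the slowest message.

A much stronger guarantee is available with long messages. Call a learner's *staleness* the number of earlier gradients that no chain of messages has yet brought to it. The delayed dual averaging of Hsieh et al. [2] has regret of order $\sqrt{T+\text{total staleness}}$ on every schedule. It requires each learner to know the sum of all gradients that could have reached it. Two partial sums generally overlap, so they cannot simply be added. The direct remedy is to forward every gradient, or one running sum per learner. Routing along a fixed tree [8, 9] avoids the overlap, but one slow interior node then delays everything routed through it.

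In this paper, we obtain the flooding guarantee on every schedule with messages of about the size of one model. AD-OPS runs randomized quicksort on the causal order of the gradients, and each pivot stands in for gradients concurrent with it. We show that the resulting estimate of the sum has a short summary, and that the summaries of two overlapping histories can be merged exactly.

We further show that the estimate is unbiased given the causal past, that its cost in regret is proportional to the number of concurrent pairs, and that one extra gradient moves it by $O(G)$ in expectation. This gives the following comparison, with $FG$ and constants omitted.

| Method | Words per message | Bounded delays | Arbitrary schedule |
|---|---|---|---|
| AD-OGP [1] | $n+1$ | $m^{5B/2}\sqrt{BT}$ | no guarantee |
| Flooding with [2] | up to $mn$ | $\sqrt{BT}$ | $\sqrt{T+\text{total staleness}}$ |
| AD-OPS (in expectation) | $n+\log^2T$ | $\sqrt{BT}$ | $\sqrt{T+\text{total staleness}}$ |

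Two lower bounds complete the picture. The rate $\sqrt{BT}$ cannot be improved, and the last entry of the table requires randomization.

## 2 Asynchronous Decentralized Online Convex Optimization

We use the framework of [1]. There are $m\ge2$ learners on a graph, and each holds a model in a compact convex set $\mathcal K\subset\mathbb R^n$ of diameter at most $F$. Losses are convex, with subgradients of Euclidean norm at most $G$ on $\mathcal K$.

**Individual View** A learner chosen by the environment predicts with its current model and receives a loss. It is then *occupied* until it has computed the gradient and made a local update, after which it sends a message to its neighbors. Incoming messages wait in a buffer while the learner is occupied and are merged at once otherwise. Learners have no clock, and their models change only at their own actions.

**System View** Predictions and updates are *events*, numbered $1,\dots,2T$ with $T\ge2$. Let $\mathcal P$ be the set of the $T$ prediction events, and let $i_t$ be the learner acting at event $t$. The *schedule* specifies the events and when, if ever, each message is merged. An update that is never completed is placed at the end, with its messages lost. The schedule and the losses are arbitrary, fixed in advance, and unknown to the learners.

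The *history* of a learner is a subset of $\mathcal P$, initially empty. It gains $t$ when the learner completes the update for prediction $t$. When the learner merges a message, it gains the history that the sender had at sending time. Let $H_i(t)$ be the history of learner $i$ just before event $t$, and write $H_t=H_{i_t}(t)$. The *staleness* and its totals are

$$\sigma_i(t)=\big|\{s\in\mathcal P:s<t\}\setminus H_i(t)\big|,\qquad \Lambda=\sum_{t\in\mathcal P}\sigma_{i_t}(t),\qquad \Lambda_j=\sum_{t\in\mathcal P}\sigma_j(t).$$

These depend only on the schedule. They count the gradients that would be missing even with unlimited messages.

Write $s\prec t$ if $s\in H_t$. Call $S\subseteq\mathcal P$ *closed* if $t\in S$ implies $H_t\subseteq S$. By induction every history is closed, so $\prec$ is a strict partial order, a form of Lamport's causal order [19]. Distinct incomparable predictions are *concurrent*. If $c_t$ is the number of predictions concurrent with $t$, then

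$$\sum_{t\in\mathcal P}c_t=2\Lambda.\tag{2}$$

**Regret Definition** Let $w_i(t)$ be the model of learner $i$ just before event $t$, and put $w_t=w_{i_t}(t)$. For a reference learner $j$,

$$\mathbf{Regret}_j=\sum_{t\in\mathcal P}\big(f_t(w_j(t))-f_t(w^*)\big),\qquad w^*\in\arg\min_{w\in\mathcal K}\sum_{t\in\mathcal P}f_t(w).$$

## 3 Asynchronous Decentralized Online Pivot Sampling

We describe the algorithm and then state its guarantees.

### 3.1 The Algorithm

AD-OPS has two parts: an estimate $Z(S)$ of the gradient sum over a set $S$, and a short summary that maintains it. Put $k=\lceil\ln T\rceil+1$. Each prediction $t$ independently draws a *priority* $u_t\sim\mathrm{Exp}(1)$ and uniform *tags* $v_{t,1},v_{t,2},\ldots\in(0,1)$. Ties have probability zero and are ignored.

**Gradient Rounding** Let $g_t=\nabla f_t(w_t)$. As in [17], round each coordinate, without bias and with fresh coins, to an adjacent multiple of $G/\sqrt n$. The result $\tilde g_t$ satisfies $\|\tilde g_t\|\le2G$. In units of $G/\sqrt n$ its $\ell_1$ norm is at most $2n$, so a unary code with signs stores it in $4n$ bits.

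**Random Pivots** For disjoint $L,C\subseteq\mathcal P$ and a *level* $\ell$, let $\rho$ be the $(k+1)$-th smallest level-$\ell$ tag in $L\cup C$. Set $\rho=1$ if $|L\cup C|\le k$. The priority sampling estimate [11] of $|C|$ is

$$\omega_\ell(L,C)=|\{s\in C:v_{s,\ell}<\rho\}|/\rho.$$

The *pivot* of a nonempty set $A$ is its element $e$ of smallest priority. It splits $A$ into three parts:

- the *lower part* $L=\{s\in A:s\prec e\}$;
- the *upper part* $U=\{s\in A:s\succ e\}$;
- the *cluster* $C$, consisting of $e$ and the elements concurrent with $e$.

Define $Z_\ell(\emptyset)=0$ and

$$Z_\ell(A)=Z_\ell(L)+\omega_\ell(L,C)\,\tilde g_e+Z_{\ell+1}(U),\qquad Z(S)=Z_1(S).\tag{3}$$

**Mergeable Summaries** Put $A_1=S$. Let $e_\ell$ be the pivot of $A_\ell$, with lower part $L$ and cluster $C$, and let $A_{\ell+1}$ be its upper part. Stop when $A_{h+1}=\emptyset$. We call $e_1,\dots,e_h$ the *spine* of $S$.

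The level-$\ell$ *sketch* of a set consists of its $k+1$ smallest level-$\ell$ tags, or all of them if there are fewer. Write $\mathsf X\sqcup\mathsf Y$ for the $k+1$ smallest values of $\mathsf X\cup\mathsf Y$. This operation produces the sketch of a union.

The *summary* of $S$ consists of $z=Z(S)$ and one record for each $\ell\le h$. Record $\ell$ holds $p_\ell=u_{e_\ell}$, $\gamma_\ell=\tilde g_{e_\ell}$, and the level-$\ell$ sketches $\mathsf A_\ell,\mathsf M_\ell,\mathsf L_\ell$ of $A_\ell$, $L\cup C$ and $L$. The record determines its *weight* $\omega_\ell(L,C)$: read $\rho$ from $\mathsf M_\ell$ and count the entries of $\mathsf M_\ell\setminus\mathsf L_\ell$ below $\rho$. Summaries support two operations.

*Insert$(t)$.*

1. Let $\ell$ be the first index with $u_t<p_\ell$. If there is none, take $\ell=h+1$ and $\mathsf A_\ell=\emptyset$.
2. For each $r<\ell$, set $\mathsf A_r\leftarrow\mathsf A_r\sqcup\{v_{t,r}\}$.
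3. Replace records $\ell,\dots,h$ by one record with priority $u_t$, gradient $\tilde g_t$, and sketches $\mathsf L=\mathsf A_\ell$ and $\mathsf A=\mathsf M=\mathsf A_\ell\sqcup\{v_{t,\ell}\}$.
4. Add the new record's weight times $\tilde g_t$ to $z$.

*Merge.* Compare the two priority lists lexicographically, reading a missing entry as $+\infty$. Keep the summary with the smaller list, or either one if they are equal, and mark the other with primes. For $\ell=1,\dots,h'$ do the following.

1. Set $\mathsf A_\ell\leftarrow\mathsf A_\ell\sqcup\mathsf A'_\ell$.
2. Set $\mathsf M_\ell\leftarrow\mathsf M_\ell\sqcup\mathsf M'_\ell$ if $p_\ell=p'_\ell$, and $\mathsf M_\ell\leftarrow\mathsf M_\ell\sqcup\mathsf A'_\ell$ otherwise.
3. Add the change in the record's weight times $\gamma_\ell$ to $z$.
4. Stop if $p_\ell\ne p'_\ell$.

---

**Algorithm 1** AD-OPS, as run by one learner

1. **Input:** $T$, $G$, $\mathcal K$, a common point $w_0\in\mathcal K$ and a learning rate $\eta$.
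2. **Initialize:** $z=0$, with no records. The model is always $\Pi_{\mathcal K}(w_0-\eta z)$.
3. At a prediction $t$, play the model and start computing $g_t$.
4. At the corresponding update, run Insert$(t)$ and send the summary to all neighbors.
5. Whenever unoccupied, Merge each buffered summary into the local one.

---

### 3.2 Theoretical Analysis

We first confirm that the algorithm computes (3) with short messages.

**Proposition 1.** *Every learner always holds the summary of its history. In particular, $w_i(t)=\Pi_{\mathcal K}(w_0-\eta Z(H_i(t)))$. With probability at least $1-1/T$, every message consists of $n+O(\log^2T)$ numbers and $O(n\log T)$ further bits.*

Appendix B also shows that $O(\log(nT))$ bits per number suffice. A message therefore fits in $O(n+\log^2T)$ words of that length. Our main result makes no assumption on the graph or the schedule.

**Theorem 1.** *For every schedule, every loss sequence, every $\eta>0$ and every reference learner $j$, AD-OPS satisfies*

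$$\mathbb E\,\mathbf{Regret}_j\le\frac{\|w_0-w^*\|^2}{2\eta}+\eta G^2\,(6T+34\Lambda+22\Lambda_j).$$

***Proof sketch*** The proof has three steps. *First*, exchanging the priorities of two concurrent predictions affects neither of their gradients. This symmetry shows that each gradient has expected weight one given its causal past. *Second*, the pivots of $\mathcal P$ form a causal chain. Along it, the algorithm is sequential dual averaging, except that part of each weight becomes known late. We charge the weights and their late parts to concurrent pairs. *Third*, we compare the reference learner with the active one. One new gradient can overturn many pivots, but we show that it changes $Z$ by at most $22G$ in expectation.

To compare with (1), we recall the hypothesis of [1].

**Assumption 1.** *The graph is connected with diameter $\mathcal D$. A message sent after event $t$ is merged before event $t+D+1$. Any $\Gamma$ consecutive events contain an update of every learner.*

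**Corollary 1.** *Under Assumption 1, let $B=(\mathcal D+1)(D+\Gamma)$ and $\eta=F/(10G\sqrt{BT})$. Then $\mathbb E\,\mathbf{Regret}_j\le11FG\sqrt{BT}$ for every $j$.*

The same algorithm tolerates arbitrarily slow learners without being told who they are.

**Corollary 2.** *Suppose every message reaches its buffer within $D$ events. Let $V_0$ be a set of learners that induces a connected subgraph of diameter $\mathcal D_0$ and contains a neighbor of every learner outside it. Suppose each member of $V_0$ updates at least once in any $\Gamma$ consecutive events. Then Corollary 1 holds for $j\in V_0$ with $B$ replaced by $B_0=m+(\mathcal D_0+2)(D+2\Gamma)$.*

***Remark*** (a) If $M\ge T+\Lambda+\Lambda_j$ and $\eta=F/(8G\sqrt M)$, Theorem 1 gives $9FG\sqrt M$.

(b) The quantity $\Lambda$ is the cumulative unavailability of [2]. The term $\Lambda_j$ arises because the losses are evaluated at the reference learner. Short messages thus cost only an absolute constant relative to the flooding bound.

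(c) Corollary 1 removes the factor $m^{5B/2}$ from (1). Theorem 1 goes further, since it depends on average staleness along the fastest routes that actually occur.

## 4 Lower Bounds

Corollary 1 is tight up to a constant, even for algorithms with unlimited messages.

**Proposition 2.** *Take any connected graph with $\mathcal D\ge2$, any $D\ge0$, $\Gamma\ge4m$ and $T\ge B$, and $\mathcal K=[-F/2,F/2]$. For every randomized algorithm there are a schedule satisfying Assumption 1, a learner $j$ and linear losses with $\mathbb E\,\mathbf{Regret}_j\ge FG\sqrt{BT}/32$.*

The randomization in Theorem 1 is necessary.

**Proposition 3.** *Let $b\ge1$, let $T$ be a multiple of $4b+7$, and let $\mathcal K=[-1,1]$ and $G=1$. There are a network of at most $5T$ learners and a learner $j$ with the following property. Every deterministic algorithm with $b$-bit messages has $\mathbf{Regret}_j\ge T/28$ on some instance with $\Lambda,\Lambda_j\le(4b+6)T$.*

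For a suitable $b=\Theta(\log^3T)$, AD-OPS runs with $b$-bit messages and has expected regret $O(\sqrt{T\log^3T})$ on these instances.

## 5 Conclusions

We have shown that a short, mergeable summary of a learner's causal history is enough to match the regret guarantee of flooding on every schedule. As a consequence, the exponential factor and both boundedness assumptions in the main theorem of [1] can be dispensed with.

## Limitations

Theorem 1 concerns a new algorithm and gives no better bound for AD-OGP itself. It holds in expectation against an oblivious adversary, whereas the bounds of [1, 2] hold for every run. It uses a uniform gradient bound. As in [1], tuning $\eta$ requires an estimate of the delays. We do not claim that the flooding guarantee is minimax optimal on each individual schedule, and we report no experiments.

# Supplementary Materials

Appendix A discusses related work, and Appendix B proves Proposition 1. Appendices C, D and E prove Theorem 1, the corollaries and the lower bounds.

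## A More Related Work

### A.1 Decentralized Online Learning

Nearly optimal rates are known for synchronous gossip [5], also with delayed feedback [6] or compression [7]. These methods use common rounds and a fixed gossip matrix.

The closest asynchronous result is [2], extended to strongly convex losses in [4]. Both assume that each learner has all the gradients in its history. Van der Hoeven et al. [3] limit message length on a fixed graph with unit delays. They forward compressed gradients individually and reach the uncompressed rate with $\Theta(n\mathcal D)$ bits per message. Their guarantees adapt to the comparator and allow adaptive adversaries, which ours do not.

### A.2 Sampling and Sketching

Duplicate-insensitive aggregation is classical [15, 16]. Its error is a fraction of the whole sum, whereas our analysis needs an error governed by concurrency.

Random pivoting, and the use of symmetry among possible pivots, come from Ailon, Charikar and Newman [10]. The estimator $\omega$ and its moment properties are due to [11]. On a total order, our spine is the sliding-window sample of [12].

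Our pivots form the random greedy maximal independent set of the concurrency graph. In general graphs, an update changes this set by a constant number of vertices in expectation [13], and the number of vertices whose pivot changes is studied in [14]. We need a constant bound weighted by cluster size, and we prove it from the order structure in Appendix C.3.

## B The Correctness of AD-OPS

*Proof of Proposition 1.* We check that each operation returns the summary of the new history.

*Insertion.* The learner merges nothing while occupied, so it inserts $t$ into the summary of $H_t$. Every element of $H_t$ precedes $t$. At each level $r<\ell$ the pivot remains $e_r$, and $t$ joins the upper part. At level $\ell$, the pivot of $A_\ell\cup\{t\}$ is $t$, with lower part $A_\ell$, cluster $\{t\}$ and empty upper part. By (3), $Z$ increases by $\omega_\ell(A_\ell,\{t\})\tilde g_t$, as computed.

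*Merging.* Let $S$ and $S'$ be closed, and suppose the summary of $S$ is kept. Suppose the spines agree before level $\ell$, so that the level-$\ell$ set of $S\cup S'$ is $A_\ell\cup A'_\ell$. If $A'_\ell=\emptyset$, nothing further changes.

Otherwise $p_\ell\le p'_\ell$, so the pivot is $e_\ell$. Its lower part is unchanged because $S$ is closed. There are two cases.

- If $p_\ell=p'_\ell$, then $e_\ell=e'_\ell$. The new set $L\cup C$ and the new upper part are the unions of the old ones, and we pass to level $\ell+1$.
- If $p_\ell<p'_\ell$, then $e_\ell\notin A'_\ell$. Since $e_\ell$ lies above all earlier spine elements, $e_\ell\notin S'$. As $S'$ is closed, none of its elements lies above $e_\ell$. Hence $L\cup C$ gains all of $A'_\ell$, and the upper part is unchanged.

In both cases the only terms of (3) that change are the weights updated by Merge.

*Length.* The pivot of a set of size $a$ is uniform, and the $r$-th latest element has at most $r-1$ elements above it. By induction,

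$$\mathbb E\,2^h\le\frac2a\sum_{r=1}^ar=a+1.$$

Thus $\Pr[h>3\log_2(T+1)]\le(T+1)^{-2}$. At most $T$ distinct summaries are sent. Each record has at most $3k+4$ numbers and $4n$ further bits. ∎

Since $|\mathbf{Regret}_j|\le FGT$, discarding longer messages changes the expected regret by $O(FG)$.

**Finite Precision** Only the numbers $1-e^{-u_t}$ and $v_{t,\ell}$ with $\ell\le T$ matter, and there are at most $2T^2$ of them. Round them up to multiples of $T^{-20}$, and round each computed weight to a multiple of $1/T$. Every stored number then takes $O(\log(nT))$ bits.

Outside an event of probability at most $3T^{-6}$, the original numbers exceed $T^{-8}$ and are more than $T^{-20}$ apart. In that case all comparisons are unchanged, and each weight has error at most $2/T$. The updates of $z$ telescope to at most $T$ weighted gradients. Hence every model is within $4\eta G$ of $\Pi_{\mathcal K}(w_0-\eta Z(H_i(t)))$. On the exceptional event the distance is at most $F$.

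Each $w_t$ still depends only on the randomness of $H_t$, so Appendix C.1 is unaffected. The weights there satisfy $\mathbb EW_t=1$ and $\mathbb EW_t^2\le2T^2$. Carrying the model errors through (5) and (8), with Cauchy–Schwarz on the exceptional event, adds at most $16\eta G^2T+O(FG)$ to Theorem 1.

## C Omitted Proof of Theorem 1

Unroll (3) on a set $S$. The elements chosen in the recursion are the *pivots of $S$*. They form a chain under $\prec$, and their clusters partition $S$. A pivot $t$ has a level $\ell_t(S)$, a lower part $L_t(S)$ and a cluster $C_t(S)$, all determined by the priorities $u$. Its weight is $W_t(S)=\omega_{\ell_t(S)}(L_t(S),C_t(S))$.

For a non-pivot, put $L_t(S)=C_t(S)=\emptyset$ and $W_t(S)=0$. Then $Z(S)=\sum_tW_t(S)\tilde g_t$. We omit the argument $S$ when $S=\mathcal P$.

### C.1 Show That the Weights Are Unbiased Given the Past

**Lemma 1.** *For fixed disjoint sets $L,C$, the estimate $\omega=\omega_\ell(L,C)$ has the following properties.*

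*(a) Its mean, given all tags outside $C$, is $|C|$.*

*(b) $\mathbb E\,\omega^2\le|C|^2+|C|(|L|+|C|)/(k-1)$.*

*(c) It does not decrease when a new element is added to $C$.*

*Proof.* Let $b=|L\cup C|$. If $b\le k$, then $\omega=|C|$, which gives (a) and (b). Otherwise write $\omega=\sum_{s\in C}X_s$ with $X_s=\mathbf 1[v_{s,\ell}<\rho]/\rho$.

Let $\rho_s$ be the $k$-th smallest of the other $b-1$ tags. Then $X_s=\mathbf 1[v_{s,\ell}<\rho_s]/\rho_s$, which has mean one given the other tags. This proves (a).

Since $\rho_s\sim\mathrm{Beta}(k,b-k)$, we have $\mathbb EX_s^2=\mathbb E[1/\rho_s]=(b-1)/(k-1)$. For $s\ne s'$, let $\rho'$ be the $(k-1)$-th smallest of the other $b-2$ tags. Then $X_sX_{s'}=\mathbf 1[v_{s,\ell},v_{s',\ell}<\rho']/\rho'^2$ has mean one. This proves (b).

For (c), a new element cannot increase $\rho$. If it enters the $k$ smallest, it is counted and displaces at most one other element. ∎

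**Lemma 2.** *For every $S\ni t$, we have $\mathbb E\big[\,|C_t(S)|\ \big|\ (u_s)_{s\in H_t}\big]=1$.*

*Proof.* Let $s\in S$ be concurrent with $t$. The event $s\in C_t(S)$ says that some set in the recursion contains both elements and has pivot $t$. The earlier pivots leading to that set have smaller priority than both. Exchanging $u_s$ and $u_t$ therefore preserves that set and makes $s$ its pivot.

So the exchange interchanges the events $s\in C_t(S)$ and $t\in C_s(S)$, and it fixes the priorities in $H_t$. The two events have equal conditional probability. Sum over all such $s$ and over $s=t$. The result is one, because $t$ lies in exactly one cluster. ∎

By Proposition 1 and induction, $w_t$ and $g_t$ depend only on the random variables drawn for predictions in $H_t$. Let $\mathcal F_t$ be generated by these variables and the rounding coins of $t$.

Since $C_t\cap H_t=\emptyset$, Lemma 1(a) gives $\mathbb E[W_t\mid\mathcal F_t,u]=|C_t|$. Lemma 2 then gives $\mathbb E[W_t\mid\mathcal F_t]=1$. The rounding is unbiased and $w^*$ is deterministic, so by convexity

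$$\mathbb E\sum_{t\in\mathcal P}\big(f_t(w_t)-f_t(w^*)\big)\le\mathbb E\sum_{t\in\mathcal P}W_t\langle\tilde g_t,w_t-w^*\rangle.\tag{4}$$

### C.2 Bound the Regret along the Chain of Pivots

The next lemma says that a final pivot already knew all final pivots below it when it predicted.

**Lemma 3.** *Let $t$ be a pivot of $\mathcal P$. The pivots of $H_t$ are exactly the pivots $p\prec t$ of $\mathcal P$. Each has the same level and lower part as in $\mathcal P$, and has cluster $C_p\cap H_t$. If $C_p\not\subseteq H_t$, then $\ell_p<\ell_t$. Every element of $C_p\setminus H_t$ is concurrent with $t$.*

*Proof.* For a call $(A,\ell)$ of the recursion with $t\in A$, we compare the recursions on $(A,\ell)$ and $(A\cap H_t,\ell)$ by induction on $|A|$. Let $e$ be the pivot of $A$, with parts $L,C,U$.

- If $t=e$, then $A\cap H_t=L$, and the second recursion is the subcall $(L,\ell)$.
- If $t\in L$, then $A\cap H_t=L\cap H_t$. Apply induction to $(L,\ell)$.
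- If $t\in U$, then $L\cup\{e\}\subseteq H_t$. So $e$ is also the pivot of $A\cap H_t$, with parts $L$, $C\cap H_t$ and $U\cap H_t$. Apply induction to $(U,\ell+1)$.

A cluster is cut only in the third case, where $\ell_t\ge\ell+1$.

Finally, an element of $C_p\setminus H_t$ is neither equal to $t$ nor below it. It is not above $t$, since it would then be above $p$. ∎

**Lemma 4.** *For every $t\in\mathcal P$, we have $\mathbb E|L_t|\le\ln T$.*

*Proof.* Let $\phi(a)=\sum_{r=2}^{a+1}1/r$. It satisfies $a+\sum_{r=0}^{a-1}\phi(r)=(a+1)\phi(a)$. We show by induction on $|A|$ that $\mathbb E|L_t(A)|\le\phi(a)$ whenever $A\ni t$ has $a$ elements below $t$.

Condition on the first pivot, which is uniform. The choice $t$ contributes $a$. The $r$-th latest element below $t$ contributes at most $\phi(r-1)$. These $a+1$ choices average at most $\phi(a)$. A pivot above $t$ contributes at most $\phi(a)$, and a concurrent pivot contributes zero. Finally, $\phi(T-1)\le\ln T$. ∎

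For a pivot $t$ of $\mathcal P$, define

$$\bar w_t=\Pi_{\mathcal K}\Big(w_0-\eta\sum_{p\prec t}W_p\tilde g_p\Big),\qquad\Delta_t=\sum_{p\prec t}\big(W_p-W_p(H_t)\big).$$

By Lemmas 3 and 1(c), each term of $\Delta_t$ is nonnegative. Hence $\|w_t-\bar w_t\|\le2\eta G\Delta_t$.

We apply the standard dual averaging argument [18]. The function

$$\Phi(z)=\max_{w\in\mathcal K}\Big\{-\langle z,w\rangle-\frac{\|w-w_0\|^2}{2\eta}\Big\}$$

vanishes at $0$ and has the $\eta$-Lipschitz gradient $-\Pi_{\mathcal K}(w_0-\eta z)$. Adding the pivots in chain order gives

$$-\langle Z(\mathcal P),w^*\rangle-\frac{\|w_0-w^*\|^2}{2\eta}\le\Phi(Z(\mathcal P))\le\sum_{t\text{ pivot}}\big(-W_t\langle\tilde g_t,\bar w_t\rangle+2\eta G^2W_t^2\big).$$

Therefore

$$\sum_tW_t\langle\tilde g_t,w_t-w^*\rangle\le\frac{\|w_0-w^*\|^2}{2\eta}+4\eta G^2\sum_{t\text{ pivot}}\Big(\tfrac12W_t^2+W_t\Delta_t\Big).\tag{5}$$

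Condition on $u$, fix a pivot $t$, and put $d=|C_t|\le c_t+1$. By Lemma 3, $\Delta_t$ uses only tags of levels below $\ell_t$. It is thus conditionally independent of $W_t$.

Its conditional mean is $\sum_{p\prec t}|C_p\setminus H_t|$. The sets in this sum and $C_t\setminus\{t\}$ are disjoint and consist of elements concurrent with $t$. So this mean is at most $c_t+1-d$. By Lemma 1 and $k\ge2$,

$$\mathbb E\Big[\tfrac12W_t^2+W_t\Delta_t\,\Big|\,u\Big]\le\frac{d^2}2+\frac{d(|L_t|+d)}{2(k-1)}+d(c_t+1-d)\le(c_t+1)\Big(|C_t|+\frac{|L_t|}{2(k-1)}\Big).$$

The last expression is zero for a non-pivot. By Lemmas 2 and 4, its mean is at most $\frac32(c_t+1)$. Combining (2), (4) and (5) gives

$$\mathbb E\sum_{t\in\mathcal P}\big(f_t(w_t)-f_t(w^*)\big)\le\frac{\|w_0-w^*\|^2}{2\eta}+6\eta G^2(T+2\Lambda).\tag{6}$$

### C.3 Analyze the Effect of One Additional Gradient

Fix a set $S$ and a prediction $x\notin S$ that precedes no element of $S$. Let $e_1,\dots,e_h$ be the spine of $S$, with sets $A_1,\dots,A_{h+1}$. Priorities increase along the spine.

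Let $I$ be the first index for which $e_I$ is concurrent with $x$, and put $\tau=u_{e_I}$. If there is no such index, put $I=h+1$ and $\tau=\infty$, so that $A_I=\emptyset$.

Adding $x$ can overturn pivots only inside $A_I$, and only if $u_x<\tau$. The next lemma balances the size of this set against the chance of that event.

**Lemma 5.** *The quantity $Q=\mathbb E[\tau|A_I|;\ \tau<\infty]$ is at most $4$.*

*Proof.* With $u_{e_0}=0$, let $A(\theta)=A_\ell$ for $u_{e_{\ell-1}}\le\theta<u_{e_\ell}$ and $\ell\le\min(I,h)$. Let $A(\theta)=\emptyset$ afterwards.

By memorylessness, $A(\theta)$ is a finite continuous-time Markov chain in which each $y\in A(\theta)$ rings at rate one. If $y\prec x$, the state jumps to its elements above $y$. Otherwise the current time is $\tau$ and the state jumps to $\emptyset$.

Put $a_\theta=|A(\theta)|$ and $d_\theta=|A(\theta)\setminus H_x|$. The time $\tau$ occurs at rate $d_\theta$, so

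$$\int_0^\infty\mathbb E[d_\theta]\,\mathrm d\theta=\Pr[\tau<\infty]\le1,\qquad Q=\int_0^\infty\theta\,\psi(\theta)\,\mathrm d\theta,\quad\text{where }\psi(\theta)=\mathbb E[a_\theta d_\theta].$$

No jump increases $d_\theta$. From a state of size $a$, the sizes after the $a$ possible jumps sum to at most $a(a-1)/2$. The forward equation gives

$$\psi'(\theta)\le-\tfrac12\mathbb E[a_\theta^2d_\theta].$$

In particular $\psi'\le-\psi/2$, so $\psi$ decays exponentially and $Q$ is finite. Integration by parts yields

$$Q=-\int_0^\infty\frac{\theta^2}2\psi'(\theta)\,\mathrm d\theta\ge\frac14\int_0^\infty\theta^2\,\mathbb E[a_\theta^2d_\theta]\,\mathrm d\theta.$$

By Cauchy–Schwarz,

$$Q^2\le\int_0^\infty\mathbb E[d_\theta]\,\mathrm d\theta\cdot\int_0^\infty\theta^2\,\mathbb E[a_\theta^2d_\theta]\,\mathrm d\theta\le4Q.\qquad∎$$

**Lemma 6.** *For closed sets $S,S'$, we have $\mathbb E\|Z(S)-Z(S')\|\le22G\,|S\triangle S'|$.*

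*Proof.* Both sets can be built from $S\cap S'$ by adding elements in time order. Each added element precedes none already present. It therefore suffices to treat $S'=S\cup\{x\}$ with $x$ as above. Condition on all priorities.

If $u_x>\tau$, then $x$ joins the cluster of $e_I$ and nothing else changes. By Lemma 1(a,c), the change in $Z$ has conditional expected norm at most $2G$.

If $u_x<\tau$, then $x$ becomes the pivot of $A_J\cup\{x\}$ for some $J\le I$. Its lower part is $A_J\cap H_x$, and its cluster is $C_x(S')=\{x\}\cup(A_J\setminus H_x)$. The elements $e_J,\dots,e_{I-1}$ and their lower parts lie in $H_x$. They remain successive pivots in the recursion on $A_J\cap H_x$, with the same levels and lower parts. Writing $L^\ell,C^\ell$ for the parts of $e_\ell$ in $S$, we get

$$Z(S')-Z(S)=W_x(S')\tilde g_x-\sum_{\ell=J}^{I-1}\big(\omega_\ell(L^\ell,C^\ell)-\omega_\ell(L^\ell,C^\ell\cap H_x)\big)\tilde g_{e_\ell}+Z_I(A_I\cap H_x)-Z_I(A_I).\tag{7}$$

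Every rounded gradient has norm at most $2G$. By Lemma 1(a), the weights in any $Z_I(A)$ have total conditional mean $|A|$. Using also Lemma 1(c), the conditional expected norm of (7) is at most

$$2G\Big(|C_x(S')|+\sum_{\ell=J}^{I-1}|C^\ell\setminus H_x|+2|A_I|\Big)\le2G\big(2|C_x(S')|+2|A_I|\big).$$

Now average over the priorities. Lemma 2 gives $\mathbb E|C_x(S')|=1$. Given the priorities in $S$, the event $u_x<\tau$ has probability at most $\tau$. So Lemma 5 gives $\mathbb E[|A_I|;\ u_x<\tau]\le4$. The two cases together contribute at most $2G(1+2+8)=22G$. ∎

We can now finish the proof. Histories are closed, and $|H_j(t)\triangle H_t|\le\sigma_j(t)+\sigma_{i_t}(t)$. Projection is nonexpansive and $f_t$ is $G$-Lipschitz, so Lemma 6 gives

$$\mathbb E\sum_{t\in\mathcal P}\big(f_t(w_j(t))-f_t(w_t)\big)\le22\eta G^2(\Lambda+\Lambda_j).\tag{8}$$

Adding (6) and (8) proves Theorem 1. ∎

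## D Omitted Proofs of Corollaries 1 and 2

*Corollary 1.* The update for prediction $s$ occurs by event $s+\Gamma$. The neighbors of its learner therefore have $s$ in their histories before event $s+\Gamma+D+1$. Each further hop takes at most $\Gamma+D$ events. Hence every staleness is at most $\mathcal D(D+\Gamma)\le B-1$. Theorem 1 gives

$$\mathbb E\,\mathbf{Regret}_j\le\frac{F^2}{2\eta}+56\eta G^2BT\le11FG\sqrt{BT}.\qquad∎$$

*Corollary 2.* A completed update reaches the buffer or history of a member of $V_0$ within $D$ events. Such a member merges it within $\Gamma$ events and forwards it within $2\Gamma$ events.

So within $D+(\mathcal D_0+1)(D+2\Gamma)$ events, the update is in the history of every member of $V_0$ and in the buffer or history of every other learner. A learner's buffer is empty when it predicts, and at most $m$ predictions await their updates at any time. Hence $\sigma_{i_t}(t),\sigma_j(t)\le B_0-1$, and the same calculation applies. ∎

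## E Omitted Proofs of the Lower Bounds

A *slot* is a prediction followed immediately by its update.

### E.1 Proof of Proposition 2

We use the blocking argument for delayed feedback [20], which [5, 6] apply to networks. Choose learners $a$ and $j$ at distance $\mathcal D$. Put $P=\lfloor\Gamma/2\rfloor\ge2m$ and $D'=\lfloor D/2\rfloor$.

The schedule repeats a period of $P$ slots. The learners other than $a$ take one slot each, in order of decreasing distance from $a$. Learner $a$ takes the remaining slots, of which there are at least $P/2$. Each message is merged $D'$ slots after it is sent. Assumption 1 holds.

Consider a loss revealed to $a$ in period $p$. By the order of the slots and induction on $r$, no learner at distance at least $r$ from $a$ sends information about it before period $p+r$. So $j$ learns nothing about it before period $p+\mathcal D-1$. The information also needs at least $\mathcal DD'$ slots to reach $j$.

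Divide time into blocks of

$$N=P\max\{\mathcal D-1,\lfloor\mathcal DD'/P\rfloor\}$$

slots. During a block, $j$ learns nothing about the losses revealed to $a$ in that block. Moreover $B\ge N\ge\mathcal D(P+D')/4\ge B/16$.

In each full block, give $a$ the loss $\varepsilon Gw$ in all its slots, with one independent uniform sign $\varepsilon$ per block. All other losses are zero. The expected loss of $j$ is then zero. A sum of $R$ independent signs has expected absolute value at least $\sqrt{R/2}$, by Khintchine's inequality. Hence

$$\mathbb E\,\mathbf{Regret}_j\ge\frac{FG}2\cdot\frac N2\sqrt{\frac{\lfloor T/N\rfloor}2}\ge\frac{FG\sqrt{NT}}8\ge\frac{FG\sqrt{BT}}{32}.$$

Some fixed choice of signs attains at least this average. ∎

### E.2 Proof of Proposition 3

We adapt the pigeonhole argument against deterministic distinct counting [21]. Put $q=b+1$ and $T=(4q+3)R$. Take the complete graph on $j$ and $R$ disjoint teams. Each team has $16q$ *senders* indexed by $[q]\times[16]$, two *relays* and $2q$ *balancers*. There are at most $5T$ learners.

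Phase $r$ uses team $r$. It is specified by two maps $\varphi,\chi:[q]\to[16]$ and a number $\beta\in[0,1]$.

1. Learner $j$ takes a slot with zero loss, and its message reaches the whole team.
2. Each sender in the graph of $\varphi$ or of $\chi$ takes a slot with loss $w$. The first relay then receives the messages from the graph of $\varphi$, and the second those from the graph of $\chi$, in index order.
3. Each relay takes a slot with zero loss. Each balancer takes a slot with loss $-\beta w$.
4. Learner $j$ receives the messages of the relays and balancers.

All other messages are lost. A phase has at most $4q+3$ slots, and all of them enter the history of $j$ when it ends. Hence $\sigma_{i_t}(t),\sigma_j(t)\le4q+2=4b+6$.

We construct two runs that $j$ cannot distinguish. Suppose its view agrees in both up to phase $r$. The message of the first relay is then a function of $\varphi$ alone. Some message is produced by at least $16^q2^{-b}>8^q$ maps. At most $2^q16^{q/2}=8^q$ maps differ from a given map in at most $q/2$ places. So there are maps $\varphi,\chi$ that produce the same message and differ in $\delta_r>q/2$ places.

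The first run uses $(\chi,\chi)$ and the second uses $(\varphi,\chi)$. Both use $\beta=(q+\delta_r/2)/(2q)$. Learner $j$ receives the same messages in both runs, which continues the induction. After phase $R$, pad each run to $T$ slots with zero-loss slots of $j$.

During steps 2 and 3, the model of $j$ is constant and equal in the two runs. The slopes in phase $r$ sum to $-\delta_r/2$ in the first run and to $\delta_r/2$ in the second. The total losses of $j$ in the two runs therefore sum to zero, while the best fixed model has loss $-\sum_r\delta_r/2$ in each. In one of the runs,

$$\mathbf{Regret}_j\ge\sum_r\frac{\delta_r}2\ge\frac{qR}4\ge\frac T{28}.\qquad∎$$
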